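# FAST-FORWARDING THE METHOD OF ALTERNATING PROJECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many projections are needed to compute the $n$th iterate of the method of alternating projections for $k$ closed convex sets with a common point in a Hilbert space. The permitted error is $\varepsilon$ times the distance from the starting point to the intersection. We show that $O(k^{5/2}\sqrt{n/\varepsilon}\,\log(k/\varepsilon))$ projections suffice, with no angle, smoothness, or regularity hypothesis. For fixed $k$ and small $\varepsilon\ge 1/n$ this is optimal up to the logarithm: in infinite dimensions, every deterministic algorithm needs order $\sqrt{n/\varepsilon}$ projections for some pair of sets. For subspaces, $O(k^{5/2}\sqrt n\,\log^{3/2}(k/\varepsilon))$ projections suffice. We also show that any composition of $n$ projections onto convex sets with a common point can be computed with error $\varepsilon=2e^{-d^2/(2n)}$ in $d$ rounds of simultaneous projections. The constant in this exponent is best possible.

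## 1. Introduction

Consider closed convex subsets $C_1,\dots,C_k$ ($k\ge2$) of a real Hilbert space $X$ whose intersection $C$ is nonempty. Write $P_i$ for the nearest point map onto $C_i$, and put $T:=P_k\cdots P_1$. The method of alternating projections (MAP) generates the sequence $x,Tx,T^2x,\dots$, so its $n$th iterate costs $kn$ projections. Its basic convergence properties are classical.

**Theorem** (von Neumann [20] and Halperin [11] for subspaces, Bregman [7] for convex sets). *The sequence $(T^nx)$ converges weakly to a point of $C$. If the sets are subspaces, it converges in norm to $P_Cx$.*

Convergence can be very slow, and for convex sets it can fail in norm [13]. Gubin, Polyak, and Raik [10] and Gearhart and Koshy [8] proposed to speed it up by a line search. Bauschke, Deutsch, Hundal, and Park [4] compared that scheme with the MAP iterate by iterate. They proved that it never falls behind for two subspaces, or for a symmetric cycle of subspaces, but they found five subspaces for which it does. This leads to a broader question. Is there an acceleration that keeps up with the MAP for any number of sets and every starting point, and how much work can it save?

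We answer this by computing the iterate $T^nx$ itself. Call $z$ an **$\varepsilon$-approximation** of $T^nx$ if
$$\|z-T^nx\|\le\varepsilon\operatorname{dist}(x,C).$$
Such a point inherits, up to this tolerance, every error estimate that holds for $T^nx$. We prove the following.

1. An $\varepsilon$-approximation can always be computed with $O(k^{5/2}\sqrt{n/\varepsilon}\,\log(k/\varepsilon))$ projections (Theorem 3.5).
2. For small $\varepsilon$, a deterministic algorithm in $\ell_2$ needs order $\min\{n,\sqrt{n/\varepsilon}\}$ projections in the worst case, even for two sets (Theorem 4.1). For fixed $k$, this determines the cost up to a factor $\log(1/\varepsilon)$.
3. For subspaces, $O(k^{5/2}\sqrt n\,\log^{3/2}(k/\varepsilon))$ projections suffice (Theorem 3.6). For $k\ge3$, no method that merely combines the vectors $T^jx$ can achieve this. Such methods, which include those of [4], need order $n^{k/(k+2)}$ cycles in the worst case (Theorem 4.3).
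4. If projections may be evaluated simultaneously, a composition of $n$ projections, in any order, can be $\varepsilon$-approximated in $\lceil\sqrt{2n\log(2/\varepsilon)}\,\rceil$ rounds (Theorem 2.3). For deterministic algorithms this is asymptotically sharp when $\varepsilon\to0$ and $\log(1/\varepsilon)=o(n)$ (Theorem 4.2).

Square-root savings are familiar when a selfadjoint operator is available. Newman and Rivlin [21] approximate $t^n$ on $[-1,1]$ by polynomials of degree about $\sqrt n$, which handles two subspaces. Conjugate gradients apply to symmetric cycles [6]. Chebyshev acceleration has recently been studied for two subspaces [5] and, locally, for two smooth manifolds [25]. The full-memory Gearhart–Koshy scheme is a Krylov method [12]. Nesterov's method [19] quickly reduces the sum of the squared distances to the sets, but it does not follow the MAP, and a convex problem generally has many possible limits. Parallelization across the iterations of an optimization method is studied in [1].

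The closest earlier work on item 4 comes from quantum computation. The preprint [26] obtains square-root fast-forwarding of ordered products of *linear* projections; see also the quadratic speedup of Lin and Lin [16]. We therefore claim no novelty for the square-root order in the linear case of item 4. To our knowledge, the results for convex sets and the total count in Theorem 3.6 for $k\ge3$ are new. The sources of our techniques are noted where they are used.

## 2. Products of projections in parallel

In this section $C_1,\dots,C_n$ are closed convex sets, not necessarily distinct, with nonempty intersection $C$. We use the characterization
$$\langle a-P_ja,\;b-P_ja\rangle\le0\qquad(a\in X,\ b\in C_j).\tag{2.0.1}$$
It implies that $2P_j-I$ is nonexpansive, and that $P_j(P_ja+s(a-P_ja))=P_ja$ for every $s\ge0$. The freedom to take $s$ large is the source of the acceleration.

Given $\tau>0$, put
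$$s:=\coth\tau,\qquad q:=\frac{s-1}{s+1}=e^{-2\tau},\qquad r:=1-s^{-2}=(\cosh\tau)^{-2}.$$
Equip $X^n$ with the norm
$$\|u\|_r^2:=s^{-2}\sum_{j=1}^n r^{j-1}\|u_j\|^2.$$
A point $a\in X$ is identified with $(a,\dots,a)$, so that $\|a\|_r^2=(1-r^n)\|a\|^2$.

**Definition 2.1.** A **sweep** takes $u\in X^n$ and $\xi_0\in X$ and produces, for $j=1,\dots,n$,
$$v_j:=2P_ju_j-u_j,\qquad \xi_j:=\frac{s\xi_{j-1}+v_j}{s+1},\qquad u_j^+:=2\xi_j-v_j.\tag{2.1.1}$$

The $n$ projections in a sweep are independent of each other, so they form one round. A sweep is a Peaceman–Rachford step [17] applied to an entire orbit. Splitting over a whole time interval also underlies Ladevèze's method in mechanics [15], and the contraction below is related to the estimates of Giselsson [9].

**Lemma 2.2.** *Let $x_0\in X$, $x_j:=P_jx_{j-1}$, and $\bar u_j:=sx_{j-1}-(s-1)x_j$. Every sweep satisfies*
$$\|u^+-\bar u\|_r^2\le q\|u-\bar u\|_r^2+(1-q)\big(\|\xi_0-x_0\|^2-r^n\|\xi_n-x_n\|^2\big).\tag{2.2.1}$$
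*Moreover, for each $c\in C$,*
$$\|\bar u-c\|_r^2\le\|x_0-c\|^2-r^n\|x_n-c\|^2.\tag{2.2.2}$$

*Proof.* Since $P_j\bar u_j=x_j$, we have $\bar v_j:=2P_j\bar u_j-\bar u_j=(s+1)x_j-sx_{j-1}$. Put $a=\xi_{j-1}-x_{j-1}$ and $b=\xi_j-x_j$. By (2.1.1),
$$u_j^+-\bar u_j=sa-(s-1)b,\qquad v_j-\bar v_j=(s+1)b-sa.$$
Expanding both sides verifies the identity
$$\|sa-(s-1)b\|^2=q\|(s+1)b-sa\|^2+(1-q)s^2\big(\|a\|^2-r\|b\|^2\big).$$
Use $\|v_j-\bar v_j\|\le\|u_j-\bar u_j\|$, multiply by $s^{-2}r^{j-1}$, and sum over $j$. The last terms telescope, giving (2.2.1).

If $u=c$ and $\xi_0=c$, then $u^+=c$ and $\xi_n=c$. In this case (2.2.1) reduces to (2.2.2). □

**Theorem 2.3.** *Let $x\in X$, $d\in\mathbb N$, and $\tau=d/n$. Start with $u=x$ and $z=x$, and repeat the following $d$ times: perform a sweep with $\xi_0=x$, replace $u$ by $u^+$, and replace $z$ by $qz+(1-q)\xi_n$. The final $z$ satisfies*
$$\|z-P_n\cdots P_1x\|\le2e^{-d^2/(2n)}\operatorname{dist}(x,C).\tag{2.3.1}$$

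*Proof.* Take $x_0=x$ in Lemma 2.2 and set
$$E:=\|u-\bar u\|_r^2+r^n\|z-x_n\|^2.$$
By (2.2.1) and the convexity of $\|\cdot\|^2$, each repetition multiplies $E$ by at most $q$.

Let $c=P_Cx$. In the product norm defining $E$, the pair $(x,x)$ is at distance $\|x-c\|$ from $(c,c)$. By (2.2.2), the pair $(\bar u,x_n)$ is no farther from $(c,c)$. Thus $E\le4\|x-c\|^2$ initially, and at the end
$$\|z-x_n\|\le2r^{-n/2}q^{d/2}\|x-c\|=2(\cosh\tau)^ne^{-d\tau}\|x-c\|.$$
Now use $\cosh\tau\le e^{\tau^2/2}$. □

*Remark.* For subspaces one may start with $u=0$ and $z=0$, so that initially $E\le\|x\|^2$. Hence $P_n\cdots P_1$ is within $e^{-d^2/(2n)}$, in operator norm, of a fixed linear combination of its ordered subproducts having fewer than $d$ factors. Compare [21] and [26].

## 3. Acceleration of cyclic projections

We return to $k\ge2$ sets with nonempty intersection $C$, and write $T=P_k\cdots P_1$ and $A:=I-T$. Constants implied by $O(\cdot)$ are absolute unless we say otherwise. We have not tried to make them small.

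Theorem 2.3 reduces the number of rounds but increases the total number of projections. To reduce the total, we replace many cycles by one implicit step, and compute that step by sweeps of length $k$.

For $0<\zeta<1$, let $G_\zeta x$ be the unique solution $w$ of
$$w=(1-|\zeta|)x+\zeta Tw.\tag{3.0.1}$$
The map $G_\zeta$ is nonexpansive and fixes every point of $C$. When the sets are subspaces, we also use (3.0.1) for complex $\zeta$ with $0<|\zeta|<1$. We then work in the complexification of $X$, where one projection costs two real ones.

**Lemma 3.1.** *Let $0<\eta\le1/2$. With*
$$O\Big(k^{3/2}(1-|\zeta|)^{-1/2}\log(k/\eta)\Big)$$
*projections one can compute a point within $\eta\|x-c\|$ of $G_\zeta x$. Here $c$ is any point of $C$ if $0<\zeta<1$, and $c=0$ in the complex case.*

*Proof.* Use sweeps with $n=k$, choosing $\tau$ so that $r^k=|\zeta|^2$. Then
$$k\tau^2/2\ge k\log\cosh\tau=\log(1/|\zeta|)\ge1-|\zeta|.\tag{3.1.1}$$
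Start with $u=x$. In each sweep, first compute the $v_j$, and then choose $\xi_0$ so that
$$\xi_0=(1-|\zeta|)x+\zeta\xi_k.$$
This equation is solved explicitly, because $\xi_k$ equals $(s/(s+1))^k\xi_0$ plus a known combination of the $v_j$.

Apply Lemma 2.2 with $x_0=G_\zeta x$. Since $\xi_0-x_0=\zeta(\xi_k-x_k)$, the last term of (2.2.1) vanishes. Each sweep therefore multiplies $\|u-\bar u\|_r$ by at most $e^{-\tau}$. Also
$$2s\xi_0=(s+1)u_1^++(s-1)v_1,$$
and the same relation holds for $x_0,\bar u_1,\bar v_1$. Hence $\|\xi_0-x_0\|\le s\|u-\bar u\|_r$.

It remains to bound the initial error. We have $x_0-c=(1-|\zeta|)(x-c)+\zeta(x_k-c)$ and $\|x_k-c\|\le\|x_0-c\|\le\|x-c\|$. So (2.2.2) gives
$$\|\bar u-c\|_r^2\le2(1-|\zeta|)\|x-c\|^2\le2(1-r^k)\|x-c\|^2.$$
Since $s^2(1-r^k)\le k$, it follows that $s\|x-\bar u\|_r\le3\sqrt k\,\|x-c\|$. The point $\xi_0$ of the $d$th sweep thus has error at most $3\sqrt k\,e^{-(d-1)\tau}\|x-c\|$. The result follows from (3.1.1). □

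To compare implicit steps with the MAP, we record the moves within a cycle. For $a\in X$, put $a_0=a$, $a_j=P_ja_{j-1}$, and
$$y(a):=(a_0-a_1,\dots,a_{k-1}-a_k)\in X^k,$$
where $X^k$ now has its usual norm. The components of $y(a)$ add up to $Aa$. Define operators on $X^k$ by
$$(Ly)_j:=\sum_{i\le j}y_i,\qquad (L'y)_j:=\sum_{i>j}y_i.$$
Both have norm at most $k$, and
$$2\langle y,Ly\rangle=\|y\|^2+\Big\|\sum_jy_j\Big\|^2.\tag{3.1.2}$$

**Lemma 3.2.** *For all $a,b\in X$,*
$$\langle Aa,b-a\rangle\le\langle y(a),L(y(b)-y(a))\rangle\tag{3.2.1}$$
*and*
$$\begin{aligned}\|y(a)-y(b)\|^2&\le2\langle Aa-Ab,a-b\rangle-\|Aa-Ab\|^2\\&=\|a-b\|^2-\|Ta-Tb\|^2.\end{aligned}\tag{3.2.2}$$

*Proof.* By (2.0.1), $\langle y(a)_j,b_j-a_j\rangle\le0$. Substitute $b_j-a_j=b-a-(L(y(b)-y(a)))_j$ and sum over $j$ to get (3.2.1). Adding (3.2.1) to the same inequality with $a$ and $b$ interchanged, and using (3.1.2), gives (3.2.2). □

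For subspaces, the order $1/t$ in the next lemma is the known Ritt property of $T$ (see [2]).

**Lemma 3.3.** *For $x\in X$ and $t\in\mathbb N$,*
$$\|AT^tx\|\le\frac{8k}{t}\operatorname{dist}(x,C).$$

*Proof.* Put $D=\operatorname{dist}(x,C)$ and $\nu_m=\|AT^mx\|$. The sequence $(\nu_m)$ is nonincreasing. Taking $b=P_Cx$ in (3.2.2) and telescoping gives
$$\sum_m\|y(T^mx)\|^2\le D^2.$$
In particular, $\nu_1\le kD$.

Now let $a=T^mx$, $b=T^{m-1}x$, and $\Delta=y(b)-y(a)$. Since $b-a=Ab=Aa+\sum_j\Delta_j$, Lemma 3.2 yields
$$\nu_m^2\le-\langle y(a),L'\Delta\rangle\le k\|y(a)\|\,(\nu_{m-1}^2-\nu_m^2)^{1/2}.$$
Sum over $t<m\le2t$ and apply the Schwarz inequality to obtain $t\nu_{2t}^2\le kD\nu_t$. By induction, $\nu_t\le4kD/t$ whenever $t$ is a power of $2$. Monotonicity handles the other values of $t$. □

For $h\in\mathbb N$, put $J_h:=G_{h/(h+1)}$. Thus $a=J_hb$ means that $b-a=hAa$. The next proof is a discrete counterpart of the analysis of the implicit Euler method by Nochetto, Savaré, and Verdi [22]. Its three-point inequality is a form of angle-boundedness (see [3]).

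**Lemma 3.4.** *For $x\in X$, $h\in\mathbb N$, and every integer $m\ge0$,*
$$\|J_h^mx-T^{mh}x\|\le kh\|Ax\|.$$

*Proof.* Fix $b\in X$, and let $a=J_hb$ and $\mu=\langle Ab-Aa,b-a\rangle$. Then
$$0\le\mu=h\langle Ab-Aa,Aa\rangle\le\tfrac h2\big(\|Ab\|^2-\|Aa\|^2\big).\tag{3.4.1}$$
Given $p\in X$, put $\beta=y(b)-y(a)$ and $\gamma=y(p)-y(a)$. Adding (3.2.1) for the pairs $(a,p)$, $(p,b)$, and $(b,a)$ gives
$$\langle Ap-Aa,b-p\rangle-\mu\le\langle\gamma,L(\beta-\gamma)\rangle-\langle\beta,L\beta\rangle.$$
By (3.2.2), $\|\beta\|^2\le2\mu$. Using (3.1.2), we deduce that
$$\begin{aligned}2\langle Ap-Aa,b-p\rangle+\|Ap-Aa\|^2&\le2\mu+2\langle\gamma,L\beta\rangle-\|\gamma\|^2-\|\beta\|^2\\&\le2\mu+(k^2-1)\|\beta\|^2\le2k^2\mu.\end{aligned}$$
If $b$ is replaced by $a$ on the left, that side is nonpositive by (3.2.2). So for every $w$ in the segment $[a,b]$,
$$\|Tp-(w-Aa)\|^2-\|p-w\|^2=2\langle Ap-Aa,w-p\rangle+\|Ap-Aa\|^2\le2k^2\mu.$$
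Apply this to the pairs $(T^ip,\;b-iAa)$ for $0\le i<h$, and use (3.4.1). We obtain
$$\|T^hp-J_hb\|^2\le\|p-b\|^2+k^2h^2\big(\|Ab\|^2-\|AJ_hb\|^2\big).$$
Finally, take $p=T^{ih}x$ and $b=J_h^ix$, and sum over $0\le i<m$. □

We can now prove the main upper bound.

**Theorem 3.5.** *Let $C_1,\dots,C_k$ be closed convex sets with a common point, $x\in X$, $n\in\mathbb N$, and $0<\varepsilon\le1/2$. An $\varepsilon$-approximation of $T^nx$ can be computed with*
$$O\big(k^{5/2}\sqrt{n/\varepsilon}\,\log(k/\varepsilon)\big)$$
*projections. The algorithm stores $O(k)$ vectors. Its other operations are linear combinations whose coefficients depend only on $k$, $n$, and $\varepsilon$.*

*Proof.* Start from $Tx$. For each $t=1,2,4,\dots$ less than $n$, we pass from an approximation of $T^tx$ to one of $T^{t'}x$, where $t'=\min\{2t,n\}$. Put
$$\delta=\delta_t:=\frac{\varepsilon}{12}\sqrt{\frac tn},\qquad h:=\Big\lfloor\frac{\delta t}{8k^2}\Big\rfloor,$$
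and note that $\sum_t\delta_t\le\varepsilon/3$. If $h=0$, apply $T$ exactly $t'-t$ times. Otherwise put $m=\lfloor(t'-t)/h\rfloor$. If $m\ge1$, apply $J_h$ a total of $m$ times, computing each step by Lemma 3.1 with $\eta=\delta/(2m)$.

*The error.* Let $c=P_Cx$ and $D=\|x-c\|$. Neither $T$ nor $J_h$ increases the distance to $c$. While the current point is within $2D$ of $c$, each computed implicit step has error at most $\delta D/m$. These errors total less than $D$ over all stages, so by induction the current point stays within $2D$ of $c$.

A stage with $h=0$ does not increase the error. For $h\ge1$ and $p=T^tx$, Lemmas 3.3 and 3.4 give
$$\|J_h^mp-T^{t'-t}p\|\le kh\|Ap\|+h\|Ap\|\le2\delta D.$$
Since $J_h$ is nonexpansive, the stage increases the error by at most $3\delta D$, including the errors of the computed steps. The final error is therefore at most $\varepsilon D$.

*The cost.* If $h\ge1$, then $h\ge\delta t/(16k^2)$ and $m\le t/h\le16k^2/\delta$. By Lemma 3.1, the stage costs
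$$O\big((t/h)\,k^{3/2}\sqrt h\,\log(k/\delta)\big)=O\big(k^{5/2}\sqrt{t/\delta}\,\log(k/\delta)\big).$$
If $h=0$, then $t<8k^2/\delta$, so the cost, at most $kt$, obeys the same bound. Finally,
$$\sqrt{t/\delta}=\sqrt{12n/\varepsilon}\;(t/n)^{1/4},\qquad\log(k/\delta)=\log(12k/\varepsilon)+\tfrac12\log(n/t).$$
Summing over the powers of two $t<n$ completes the proof. □

For subspaces, implicit steps can be superposed, and the dependence on $\varepsilon$ becomes polylogarithmic.

**Theorem 3.6.** *If $C_1,\dots,C_k$ are closed subspaces and $0<\varepsilon\le1/2$, an $\varepsilon$-approximation $z$ of $T^nx$ can be computed with*
$$O\big(k^{5/2}\sqrt n\,\log^{3/2}(k/\varepsilon)\big)$$
*projections. In particular,*
$$\|z-P_Cx\|\le\|T^nx-P_Cx\|+\varepsilon\|x-P_Cx\|.$$

We record two consequences before giving the proof.

**Corollary 3.7.** *Fix the sets and the point $x$, and allow the implied constants to depend on them and on $\alpha$.*

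(1) *With $O(\sqrt n\log n)$ projections one can compute a point $z_n$ such that $\|z_n-T^nx\|\to0$. Thus $(z_n)$ has the same weak limit as the MAP, and converges in norm exactly when the MAP does.*

(2) *Suppose the sets are subspaces and $\|T^nx-P_Cx\|=O(n^{-\alpha})$ for some $\alpha>0$. Then $N$ projections suffice to approximate $P_Cx$ with error $O(N^{-2\alpha}\log^{3\alpha}N)$.*

These follow by taking, for large $n$, $\varepsilon=1/\log n$ in Theorem 3.5 and $\varepsilon=n^{-\alpha}$ in Theorem 3.6.

*Proof of Theorem 3.6.* Let $\ell=\lceil\log(k/\varepsilon)\rceil+\ell_0$, where $\ell_0\ge2$ is a sufficiently large absolute integer. If $n<200k\ell$, computing $T^nx$ directly meets the bound. Otherwise put $h=\lfloor n/(200k\ell)\rfloor$ and define the polynomials
$$b(\lambda):=\frac1h\sum_{i=0}^{h-1}\lambda^i,\qquad f(\lambda):=\lambda^n\sum_{i=\ell}^{2\ell-1}\binom{2\ell-1}{i}b(\lambda)^i(1-b(\lambda))^{2\ell-1-i}.$$
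The degree of $f$ is less than $2n$.

**Claim 1.** $\|f(T)-T^n\|\le e^{-\ell}$.

Lemma 3.3 with $t=\lfloor n/\ell\rfloor$ gives $\|A^\ell T^n\|\le(16k\ell/n)^\ell$. Also $I-b(T)=Ag(T)$ for a polynomial $g$ with $\|g(T)\|\le h/2$. Hence
$$\|T^n(I-b(T))^\ell\|\le25^{-\ell}.$$
The difference $T^n-f(T)$ consists of the binomial terms with $i<\ell$. Each contains the factor $T^n(I-b(T))^\ell$, its other operator factors have product of norm at most $2^\ell$, and the coefficients total at most $4^\ell$. Since $8/25<1/e$, the claim follows.

Now let $\rho=e^{-\ell/n}$. For $-n<j\le n$, put
$$\zeta_j:=\rho e^{\pi\mathrm ij/n},\qquad a_j:=\frac{f(1/\zeta_j)}{2n(1-\rho)}.$$

**Claim 2.** $\big\|\sum_ja_jG_{\zeta_j}-T^n\big\|\le2e^{-\ell}$.

Insert $G_{\zeta_j}=(1-\rho)\sum_{m\ge0}\zeta_j^mT^m$ and sum over the roots of unity. Since $\deg f<2n$, this gives
$$\sum_ja_jG_{\zeta_j}=f(T)(I-e^{-2\ell}T^{2n})^{-1}.$$
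The claim now follows from Claim 1, which also shows that $\|f(T)\|\le2$.

**Claim 3.** *With $K:=60000k\ell$, we have $|a_j|\le66^\ell$ for all $j$, and $|a_j|\le(K/(3|j|))^\ell$ for $j\ne0$.*

Let $\lambda=1/\zeta_j$. Then $|\lambda|^h\le2$ and $|\lambda-1|\ge2|j|/n$. Thus $|b(\lambda)|\le2$, and for $j\neq0$,
$$|b(\lambda)|\le\frac{3}{h|\lambda-1|}\le\frac{600k\ell}{|j|}.$$
Moreover $|f(\lambda)|\le e^\ell4^\ell3^\ell|b(\lambda)|^\ell\le(33|b(\lambda)|)^\ell$ and $2n(1-\rho)\ge1$. This proves the claim.

Discard the terms with $|j|>K$. By Claim 3, their total norm is at most $2K3^{-\ell}/(\ell-1)=O(ke^{-\ell})$. Compute each remaining $G_{\zeta_j}x$ by Lemma 3.1 with
$$\eta=\frac{(66e)^{-\ell}}{2K+1},$$
form the sum, and take its real part. There are $O(k\ell)$ terms, and each costs $O(k^{3/2}\sqrt{n/\ell}\;\ell)$ projections. This gives the asserted total.

The result is $Qx$, where $Q$ is a fixed real polynomial in $P_1,\dots,P_k$ satisfying $\|Q-T^n\|=O(ke^{-\ell})$. For large $\ell_0$, this norm is at most $\varepsilon/2$. On $C$, the operator $Q$ acts as a scalar $\theta$ independent of the subspaces. The case $C_1=\dots=C_k=X=\mathbb R$ shows that $|1-\theta|\le\varepsilon/2$. Hence $Q+(1-\theta)I-T^n$ vanishes on $C$ and has norm at most $\varepsilon$. Take $z=Qx+(1-\theta)x$. □

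## 4. Lower bounds

In this section an **algorithm** is any deterministic procedure that knows $X$, $x$, $n$, and $\varepsilon$, and learns about the sets only by asking for projections $P_ip$ of points $p$ of its choice. The queries and the output may depend arbitrarily on earlier answers. A **round** is a finite collection of queries asked together.

We choose the sets while the algorithm runs, as in Nemirovsky and Yudin [18]. Dividing the links of a chain between two oracles is also a standard device (see [24]). A single long chain cannot prove the next theorem, because Theorem 2.3 limits the number of rounds that any example can force. We instead use many short chains. The MAP visits them in turn, but one query can advance at most two of them.

**Theorem 4.1.** *There is an absolute constant $c_0>0$ with the following property. Let $X=\ell_2$, $k=2$, $n\ge3600$, and $0<\varepsilon\le1/300$. Every algorithm that returns an $\varepsilon$-approximation of $T^n0$ for all intersecting pairs of closed convex sets uses at least*
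$$c_0\min\{n,\sqrt{n/\varepsilon}\}$$
*projections on some pair. The second set of this pair may be taken to be a subspace.*

The same bound follows for $k>2$ by taking the other sets equal to $X$.

*Proof.* Put
$$m:=\Big\lfloor\min\Big\{\frac1{300\varepsilon},\frac n{3600}\Big\}\Big\rfloor,\qquad\ell:=2\Big\lfloor\sqrt{\frac n{3600m}}\Big\rfloor,\qquad\kappa:=\sqrt{\frac2n},\qquad\sigma:=\frac1{30m\sqrt{m\ell}}.$$
Then $900m\ell^2\le n$ and $m\ell\ge\sqrt{nm}/60$. It suffices to show that more than $m\ell/8$ queries are needed.

Write $X=\mathbb R^2\oplus H$, with points $(\alpha,\beta,w)$. Let $e_{j,i}$ ($1\le j\le m$, $1\le i\le\ell$) be orthonormal vectors in $H$, to be chosen later. Put $w_{j,i}:=\langle w,e_{j,i}\rangle/\sigma$ and $w_{j,0}:=1$, and define
$$W:=\{w\in H\mid 1\ge w_{j,1}\ge\dots\ge w_{j,\ell}\ge0\text{ for all }j\},$$
$$\phi_j(w):=\sum_{i\text{ odd}}(w_{j,i-1}-w_{j,i}),\qquad f_j(\alpha,w):=(\alpha-2)^2-\Big(\alpha-\frac jm\Big)^2+\frac{\phi_j(w)}{2m^2}.$$
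On $W$ we have $0\le\phi_j\le1$. Each $f_j$ is affine, with slope $-2(2-j/m)\in[-4,-2]$ in $\alpha$. The two sets are
$$C_1:=\{(\alpha,\beta,w)\mid w\in W,\ \beta\ge\kappa f_j(\alpha,w)\text{ for all }j\},$$
$$C_2:=\{(\alpha,0,w)\mid w_{j,i-1}=w_{j,i}\text{ for all }j\text{ and all even }i\ge2\}.$$
Let $w^*:=\sigma\sum e_{j,i}$, so that $\|w^*\|=1/(30m)$. The point $(3/2,0,w^*)$ lies in both sets. Hence $\operatorname{dist}(0,C)\le2$.

Write $T^t0=(\alpha_t,0,w^t)$ and $P_1T^{t-1}0=(\alpha_t,\beta_t,\tilde w^t)$. Since $C_1$ is defined by finitely many affine inequalities, there are Lagrange multipliers $\mu_j^t\ge0$, vanishing unless $\beta_t=\kappa f_j(\alpha_t,\tilde w^t)$, such that
$$\beta_t=\sum_j\mu_j^t,\qquad\alpha_t-\alpha_{t-1}=2\kappa\sum_j(2-j/m)\mu_j^t,\tag{4.1.1}$$
and, for all $w\in W$,
$$\langle w^{t-1}-\tilde w^t,\tilde w^t-w\rangle\ge\frac\kappa{2m^2}\sum_j\mu_j^t\big(\phi_j(\tilde w^t)-\phi_j(w)\big).\tag{4.1.2}$$

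**Claim 1.** *For each $j$, we have $\kappa\mu_j^t\ge1/n$ for at least $n/(160m)$ values of $t\le n$.*

By (4.1.1), $\alpha_t$ is nondecreasing, and $\beta_t=\kappa\max\{0,\max_jf_j(\alpha_t,\tilde w^t)\}$. Since $\alpha_t\ge0$, we have $\beta_t\le5\kappa$. Thus the increments of $\alpha_t$ are at most $40/n$.

If $\alpha_t\le5/4$, then $f_m(\alpha_t,\tilde w^t)\ge3-2\alpha_t\ge1/2$. In that case $\beta_t\ge\kappa/2$ and $\alpha_t-\alpha_{t-1}\ge2/n$. It follows that $\alpha_n>5/4$.

The sequence therefore crosses the interval $|m\alpha-j|<1/4$, and has at least $n/(80m)-1\ge n/(160m)$ terms in it. On this interval, $(m\alpha-j')^2-(m\alpha-j)^2>1/2$ for every $j'\ne j$, so $f_{j'}<f_j$ on $W$. At these times $\mu_j^t=\beta_t\ge\kappa/2$, which proves the claim.

**Claim 2.** $\|w^n-w^*\|\le\frac12\|w^*\|$.

Fix $j$. Put
$$E_t:=\sum_i(1-w_{j,i}^t)^2,\qquad\tilde E_t:=\sum_i(1-\tilde w_{j,i}^t)^2,$$
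$$\phi:=\phi_j(\tilde w^t),\qquad\psi:=\sum_{i\text{ even}}(\tilde w_{j,i-1}^t-\tilde w_{j,i}^t).$$
In (4.1.2), take for $w$ the vector $\tilde w^t$ with all coordinates of chain $j$ replaced by $1$. This gives the first inequality in
$$E_{t-1}\ge\tilde E_t+900m\ell\,\kappa\mu_j^t\,\phi,\qquad\tilde E_t\ge E_t+\psi^2/\ell.\tag{4.1.3}$$
The second follows from the Pythagorean theorem and the Schwarz inequality, because $P_2$ averages $\ell/2$ pairs of coordinates in the chain.

Suppose that $E_n>\ell/4$. Then $\tilde E_t>\ell/4$ for every $t\le n$. Since the coordinates decrease along the chain, $\tilde w_{j,\ell}^t<1/2$. Hence $\phi+\psi>1/2$, and
$$\phi+\psi^2\ge\phi+\psi-\tfrac14>\tfrac14.$$
Now use Claim 1, (4.1.3), and $1/\ell\ge900m\ell/n$ to obtain
$$\ell=E_0\ge\frac n{160m}\cdot\frac{900m\ell}{4n}>\ell,$$
a contradiction. Thus $E_n\le\ell/4$ for each $j$. Since $w^n$ lies in the span of the $e_{j,i}$, summing over $j$ proves the claim.

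**Claim 3.** *Let $r_1,\dots,r_m\in[0,\ell]$ be even integers, and suppose that a query satisfies $w_{j,i}=0$ whenever $i>r_j$. Its projection onto $C_2$ has the same property. Its projection onto $C_1$ has this property after at most two of the $r_j$ are increased by $2$.*

The assertion for $C_2$ is clear. Let $(\alpha',\beta',w')$ be the projection onto $C_1$. Setting the coordinates $w'_{j,i}$ with $i\ge r_j+2$ equal to zero preserves membership in $W$ and does not increase $\phi_j$. It also brings the point closer to the query, unless these coordinates already vanish. So they vanish.

If $\beta'>\kappa f_j(\alpha',w')$, then $w'_{j,r_j+1}$ vanishes too (when $r_j<\ell$), since otherwise it could be decreased slightly. It remains to see that $\beta'=\kappa f_j(\alpha',w')$ for at most two indices. Each such index maximizes $f_j(\alpha',w')$. If $j<j'<j''$, then
$$\max\{(m\alpha'-j)^2,(m\alpha'-j'')^2\}\ge(m\alpha'-j')^2+1.$$
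So one of $f_j,f_{j''}$ is smaller than $f_{j'}$. This proves the claim.

We now choose the vectors $e_{j,i}$. Start with all $r_j=0$, and call $e_{j,i}$ *hidden* if $i>r_j$. Before answering a query, replace the hidden vectors by orthonormal vectors that are orthogonal to the nonhidden ones and to all queries so far, including the current one. Then answer the query and update the $r_j$ as in Claim 3.

These replacements leave all earlier answers valid. Indeed, the coordinates of $P_ip-p$ depend only on the $2+m\ell$ coordinates of $p$, which do not change, and $P_ip-p$ involves no hidden vector.

When the algorithm outputs $z$, make one last replacement so that the hidden vectors are also orthogonal to $z$. After at most $m\ell/8$ queries, at least half of the vectors are hidden. Projecting onto their span and using Claim 2, we get
$$\|z-T^n0\|\ge\Big(\frac1{\sqrt2}-\frac12\Big)\|w^*\|>\frac1{150m}\ge\varepsilon\operatorname{dist}(0,C).$$
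Thus $z$ is not an $\varepsilon$-approximation. □

Next we show that the exponent in Theorem 2.3 cannot be improved.

**Theorem 4.2.** *Let $d(n,\varepsilon)$ be the least number of rounds in which an algorithm can approximate $P_n\cdots P_1x$ within $\varepsilon\operatorname{dist}(x,C)$, for all $x\in\ell_2$ and all closed convex sets with a common point. If $\varepsilon\to0$ and $\log(1/\varepsilon)/n\to0$, then*
$$d(n,\varepsilon)=(1+o(1))\sqrt{2n\log(1/\varepsilon)}.$$
*The lower bound holds even when the sets alternate between two subspaces.*

*Proof.* The upper bound is Theorem 2.3. For the lower bound, take orthonormal vectors $e_i$ ($i\in\mathbb Z$) and write $w_i=\langle w,e_i\rangle$. Let
$$C_j:=\{w\mid w_{i-1}=w_i\text{ whenever }i\equiv j\ (\mathrm{mod}\ 2)\}.$$
Put $b_i=e_{i-1}+e_i$, $m=\lceil\sqrt n\,\rceil$, and $x=\sum_{a=0}^{m-1}b_{-2a}$.

Initially the vectors $e_i$ with $i>0$ are hidden. Replace the hidden vectors before each round, as in the preceding proof. Each round reveals at most the first hidden vector. We can therefore make the output $z$ after $d$ rounds orthogonal to every $e_i$ with $i>d$.

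If $i$ and $j$ have different parity, then $P_jb_i=(b_{i-1}+b_{i+1})/2$. Hence
$$P_n\cdots P_1x=\sum_{a=0}^{m-1}\mathbb E\,b_{S_n-2a},$$
where $S_n$ is a sum of $n$ independent random signs. Let $p$ be the probability that $d+2m\le S_n\le d+4m$. The coordinates of this vector with $d<i\le d+4m$ add up to at least $2mp$. By the Schwarz inequality,
$$\|z-P_n\cdots P_1x\|\ge p\sqrt m=\frac p{\sqrt2}\|x\|\ge\frac p{\sqrt2}\operatorname{dist}(x,C).$$
If $d/\sqrt n\to\infty$ and $d/n\to0$, Stirling's formula gives $p=\exp(-(1+o(1))d^2/(2n))$. For fixed $0<\gamma<1$ and $d=\lfloor\gamma\sqrt{2n\log(1/\varepsilon)}\rfloor$, the relative error is thus at least $\varepsilon^{\gamma^2+o(1)}$, which eventually exceeds $\varepsilon$. □

After $d$ applications of $T$, the schemes of [4], [8], and [12] produce a point of $\operatorname{span}\{x,Tx,\dots,T^dx\}$. Our last result shows that, for three or more subspaces, the square-root saving requires leaving this span. Related rank-one examples appear in the study of numerical ranges in [14].

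**Theorem 4.3.** *For each $k\ge3$ there is a constant $c_k>0$ with the following property. Whenever $1\le d\le c_kn^{k/(k+2)}$, there are $k$ closed subspaces of a Hilbert space and a unit vector $x$ such that*
$$\operatorname{dist}\big(T^nx,\operatorname{span}\{x,Tx,\dots,T^dx\}\big)\ge\tfrac14.$$

*Proof.* Let $\omega=e^{2\pi\mathrm i/k}$, and let $\Pi$ be the convex hull of the powers of $\omega$. The complement of $\Pi$ has angle $\pi(k+2)/k$ at $1$. By the Schwarz–Christoffel formula, its Green function $g$ with pole at infinity, extended by zero on $\Pi$, satisfies $g(\lambda)\le B|\lambda-1|^{k/(k+2)}$. Here and below, $B$ and $B'$ depend only on $k$. We also use Bernstein's lemma [23, Theorem 5.5.7]: every polynomial $Q$ satisfies
$$|Q(\lambda)|\le e^{g(\lambda)\deg Q}\max_\Pi|Q|.$$

Suppose that $Q(\lambda)=p(\lambda^k)$, where $\deg p\le d$, and that $|Q(\lambda)-\lambda^{kn}|\le1/4$ on $\Pi$. Then $|Q|\le B'$ on the disc of radius $R=d^{-(k+2)/k}$ about $1$. If $c_k$ is small enough, then $nR>1$, and the Schwarz lemma gives
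$$|Q(1)-Q(1-1/n)|\le\frac{2B'}{nR}<\frac14.$$
But this difference is at least $1-e^{-k}-1/2>1/4$. So no such $Q$ exists.

By the maximum principle and rotational symmetry, $\lambda^{kn}$ has uniform distance at least $1/4$ from the functions $p(\lambda^k)$ on the single edge $[1,\omega]$. The Hahn–Banach theorem provides a complex measure $\nu$ of total variation $1$ on this edge that annihilates these functions and satisfies $|\int\lambda^{kn}\,d\nu|\ge1/4$. By the Schwarz inequality, the distance in $L^2(|\nu|)$ is also at least $1/4$.

Regard $X=L^2(|\nu|;\mathbb C^2)$ as a real Hilbert space. For $\lambda=1-t+t\omega$ with $0\le t\le1$, put
$$a_j(\lambda):=(\sqrt{1-t},\ \sqrt t\,\omega^{-j}),\qquad C_j:=\{fa_j\mid f\in L^2(|\nu|;\mathbb C)\}.$$
Then $P_j(fa_{j-1})=\lambda fa_j$ and $a_k=a_0$. For $x=a_0$ we obtain $T^ix=\lambda^{ki}x$ for every $i$, and the result follows. □

**Open Problem.** Can the logarithm in Theorem 3.5 be removed for fixed $k$? For subspaces, can the factor $\log^{3/2}(1/\varepsilon)$ in Theorem 3.6 be reduced to the factor $\log^{1/2}(1/\varepsilon)$ required by Theorem 4.2?

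## References

1. G. H. M. Araújo, O. A. Krzysik, and H. De Sterck, *Parallel-in-iteration optimization using multigrid reduction-in-time*, arXiv:2603.20879.
2. C. Badea and D. Seifert, *Ritt operators and convergence in the method of alternating projections*, J. Approx. Theory **205** (2016), 133–148.
3. J.-B. Baillon and G. Haddad, *Quelques propriétés des opérateurs angle-bornés et n-cycliquement monotones*, Israel J. Math. **26** (1977), 137–150.
4. H. H. Bauschke, F. Deutsch, H. Hundal, and S.-H. Park, *Accelerating the convergence of the method of alternating projections*, Trans. Amer. Math. Soc. **355** (2003), 3433–3461.
5. Y. Bello-Cruz, *On the sharp linear convergence rate of the circumcentered-reflection method on subspaces*, arXiv:2606.07888.
6. Å. Björck and T. Elfving, *Accelerated projection methods for computing pseudoinverse solutions of systems of linear equations*, BIT **19** (1979), 145–163.
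7. L. M. Bregman, *The method of successive projection for finding a common point of convex sets*, Soviet Math. Dokl. **6** (1965), 688–692.
8. W. B. Gearhart and M. Koshy, *Acceleration schemes for the method of alternating projections*, J. Comput. Appl. Math. **26** (1989), 235–249.
9. P. Giselsson, *Tight global linear convergence rate bounds for Douglas–Rachford splitting*, J. Fixed Point Theory Appl. **19** (2017), 2241–2270.
10. L. G. Gubin, B. T. Polyak, and E. V. Raik, *The method of projections for finding the common point of convex sets*, USSR Comput. Math. Math. Phys. **7**(6) (1967), 1–24.
11. I. Halperin, *The product of projection operators*, Acta Sci. Math. (Szeged) **23** (1962), 96–99.
12. M. Hegland and J. Rieger, *Generalized Gearhart-Koshy acceleration is a Krylov subspace method*, arXiv:2311.18305.
13. H. Hundal, *An alternating projection that does not converge in norm*, Nonlinear Anal. **57** (2004), 35–61.
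14. M. Kong, W. Swartworth, H. Jeong, D. Needell, and R. Ward, *Nearly optimal bounds for cyclic forgetting*, Adv. Neural Inf. Process. Syst. **36** (2023).
15. P. Ladevèze, *Nonlinear Computational Structural Mechanics*, Springer, New York, 1999.
16. C. Y.-Y. Lin and H.-H. Lin, *Upper bounds on quantum query complexity inspired by the Elitzur-Vaidman bomb tester*, arXiv:1410.0932.
17. P.-L. Lions and B. Mercier, *Splitting algorithms for the sum of two nonlinear operators*, SIAM J. Numer. Anal. **16** (1979), 964–979.
18. A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.
19. Yu. Nesterov, *A method of solving a convex programming problem with convergence rate $O(1/k^2)$*, Soviet Math. Dokl. **27** (1983), 372–376.
20. J. von Neumann, *Functional Operators. II*, Princeton University Press, Princeton, NJ, 1950.
21. D. J. Newman and T. J. Rivlin, *Approximation of monomials by lower degree polynomials*, Aequationes Math. **14** (1976), 451–455.
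22. R. H. Nochetto, G. Savaré, and C. Verdi, *A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations*, Comm. Pure Appl. Math. **53** (2000), 525–589.
23. T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, Cambridge, 1995.
24. B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, Adv. Neural Inf. Process. Syst. **29** (2016).
25. D. Zheng and S. Chen, *Polynomial acceleration of alternating projections: Chebyshev acceleration, convergence rates, and retractions*, arXiv:2610.06150.
26. *Free-reflection quantum signal processing*, preprint, arXiv:2612.21570.
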